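\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Ddef}{\stackrel{\Delta}{=}}
\newcommand{\tr}{{\rm trace}}
\newcommand{\disc}{{\rm disc}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cK}{{\cal K}}
\newcommand{\mM}{m^{\rm M}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fh}{\mathfrak{h}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Moments of Low-Discrepancy Subsets of General Equiangular Tight Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note replaces the independent random selection in the ETF--MANOVA theorem \cite{HZ,Kun} by a deterministic condition.
For every equiangular tight frame (ETF) of $n$ vectors with aspect ratio bounded away from zero, every order $k\ge2$ and every fixed accuracy, we show that there is a family of $\exp(O(n^{1-1/\lfloor k/2\rfloor}\log^2 n))$ test sets with the following property: \emph{any} subset which contains about the same fraction of each test set has, to that accuracy, the first $k$ MANOVA moments.
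The power of $n$ is optimal for $k=4,5$.
It follows that the MANOVA law holds for every random selection, however dependent, whose intersections with fixed sets obey the Chernoff bound up to a factor $n^{o(1)}$ in the exponent.
For independently erased blocks, we show that all moments converge if the block length is $o(\sqrt n)$, and that this can fail at length $\sqrt n$.
\end{abstract}

\section{Recursive approximation of moments}

Consider an $m\times n$ matrix $F$, $n\ge3$, whose columns form a real or complex unit-norm ETF with aspect ratio $\gamma=m/n<1$. We work with the centered Gram matrix
\begin{equation}\label{S}
S\Ddef\gamma\,(F^*F-I_n),
\end{equation}
which has the following properties:
\begin{itemize}
\item[(i)] $S$ is Hermitian, its diagonal is zero, and $\|S\|\le1$;
\item[(ii)] $S+\gamma I_n$ is a projection, so $S^2=(1-2\gamma)S+\gamma(1-\gamma)I_n$;
\item[(iii)] $|S_{x,y}|=\sqrt{\gamma(1-\gamma)/(n-1)}\le\mu\Ddef n^{-1/2}$ for $x\ne y$, by equality in the Welch bound.
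\end{itemize}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the operator norm, the trace norm and the largest absolute entry of a matrix, and $\|\cdot\|_2$ for the Euclidean norm of a vector or an array. A constant $C_k$ depends only on its subscript and may change from line to line.

For a subset $T\subseteq[n]$, let $P$ be the diagonal projection on the coordinates in $T$. The moments of the subset and the MANOVA moments are
\begin{equation}\label{moments}
m_k(T)\Ddef\frac1n\,\tr\big((PF^*FP)^k\big),\qquad
\mM_k(p,\gamma)\Ddef\gamma^{-k}\,\tau\big((\fp\fq)^k\big),
\end{equation}
where $\fp,\fq$ are free projections in a tracial probability space, with $\tau(\fp)=p$ and $\tau(\fq)=\gamma$. The law of $\gamma^{-1}\fp\fq\fp$ is Wachter's MANOVA law, including its atoms; see \cite[Sec.~1]{Kun}. For example, $\mM_1=p$ and $\mM_2=p+p^2(\gamma^{-1}-1)$.

The relation between the two was found empirically in \cite{HZG}. For an i.i.d.\ Bernoulli($p$) selection, it was proved in \cite{MMP} for real ETFs with $\gamma=1/2$. Haikin and Zamir \cite{HZ} derived a recursion for the limit of $E\{m_k(T)\}$ for general ETFs, and matched it with $\mM_k$ for $k\le10$. Kunisky \cite{Kun} proved the MANOVA limit for all ETFs, and for incoherent tight frames. These proofs use the independence of the selection to expand an expectation over partitions. Kunisky asked when the limit holds for deterministic subsets \cite[Sec.~1.4, Problem~3]{Kun}, and proved it by character sums for the non-neighbors of a vertex in the Paley graph \cite{KunPaley}.

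We give a sufficient condition which applies to every ETF and is linear in the indicator of $T$. For a family $\cU$ of subsets of $[n]$, called test sets, define the discrepancy
\begin{equation}\label{disc}
\disc_\cU(T,p)\Ddef\frac1n\max_{U\in\cU}\big|\,|T\cap U|-p|U|\,\big| .
\end{equation}

\begin{theorem}\label{main}
Let $k\ge2$ and $h=\lfloor k/2\rfloor$. For every ETF and every $\varepsilon\in[n^{-1/2},1]$ there is a family $\cU$, depending only on $F$, $k$ and $\varepsilon$, with
\begin{equation}\label{size}
\log|\cU|\le C_k\,\varepsilon^{-2/h}\,n^{1-1/h}\log^2 n ,
\end{equation}
such that for all $T\subseteq[n]$, all $p\in[0,1]$ and all $1\le j\le k$,
\begin{equation}\label{bound}
\big|m_j(T)-\mM_j(p,\gamma)\big|\le C_k\,\gamma^{-j}\big(\varepsilon+\disc_\cU(T,p)\big).
\end{equation}
\end{theorem}

Note that $\log|\cU|=o(n)$ for fixed $k$ and $\varepsilon$. By the Chernoff and union bounds, a Bernoulli subset therefore has vanishing discrepancy, and we recover the limit for ETFs in \cite{MMP,HZ,Kun}. Section~\ref{sec2} treats dependent selections, and shows that for $k\ge4$ the power of $n$ in \eqref{size} cannot be less than $1/2$. The theorem asserts the existence of $\cU$; we do not have an efficient algorithm for listing it.

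The expansion over partitions in \cite{HZ} is replaced by a recursion on matrices. For $a\in[-1,1]^n$, put $D={\rm diag}(a)$ and $W_\ell=S(DS)^\ell$. The entries of $W_\ell$ can be large. We keep them small by subtracting, after each multiplication, a matrix which depends on $a$ only through a short description.

\begin{lemma}\label{rec}
Let $1\le t\le n$ be an integer, and put $\eta_\ell=\mu\,(n/t)^{\lceil\ell/2\rceil/2}$. For $\ell=1,2,\dots$ there are partitions $\cP_\ell$ of $[-1,1]^n$ into at most $\exp(C_\ell\,t\log^2n)$ cells, each refining the previous one, and there are matrices $Y_\ell$ and vectors $v_\ell$, constant on each cell of $\cP_\ell$, such that the following holds. The entries of $v_\ell$ have modulus at most $2^\ell$, and for every $a\in[-1,1]^n$ the recursion
\begin{equation}\label{recursion}
R_\ell=R_{\ell-1}DS-Y_\ell,\qquad R_0=S,
\end{equation}
satisfies
\begin{gather}
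\|R_\ell\|\le2^\ell,\qquad \|R_\ell\|_{\max}\le C_\ell\,\eta_\ell,\label{flat}\\
\|Y_\ell\|_1\le|a^{\sf T}v_\ell|+C_\ell\,\eta_\ell\,n+2\sum_{i=1}^{\ell-1}\|Y_i\|_1 .\label{small}
\end{gather}
\end{lemma}

Unrolling \eqref{recursion} gives $W_\ell-R_\ell=\sum_{i=1}^\ell Y_i(DS)^{\ell-i}$, so for any choice of the $Y_i$,
\begin{equation}\label{unroll}
\|W_\ell-R_\ell\|_1\le\sum_{i=1}^\ell\|Y_i\|_1 .
\end{equation}
The moments of a subset are obtained from the lemma as follows.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $a=1_T-p\,1_{[n]}$, so that $D=P-pI_n$. We first pass to centered traces, as in \cite[Thm.~1.5]{Kun}. Expand
\[
\gamma^jm_j(T)=\frac1n\,\tr\Big(\big((D+pI_n)(S+\gamma I_n)\big)^j\Big)
\]
into words in $D$ and $S$. Whenever two cyclically adjacent letters are equal, shorten the word by (ii) or by $D^2=(1-2p)D+p(1-p)I_n$. This leaves a combination of the normalized traces of $I_n$, $D$, $S$ and $(DS)^i$, $1\le i\le j$, whose coefficients are fixed polynomials in $p$ and $\gamma$. The same computation applies to $\fp-p$ and $\fq-\gamma$. There, by freeness, every trace except that of the identity is zero. Hence the coefficient of the identity is $\gamma^j\mM_j$. Since $\tr(S)=0$,
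\begin{equation}\label{center}
\big|m_j(T)-\mM_j(p,\gamma)\big|\le\frac{C_j}{\gamma^jn}\Big(|\tr(D)|+\sum_{i=1}^j\big|\tr\big((DS)^i\big)\big|\Big).
\end{equation}

Apply Lemma~\ref{rec} with $t=\lceil n(\mu/\varepsilon)^{2/h}\rceil$; the number being rounded lies in $[1,n]$. As $\lceil(k-1)/2\rceil=h$, we have $\eta_\ell\le\varepsilon$ for $0\le\ell\le k-1$. Let $\cU$ consist of $[n]$ and of all the level sets $\{x:u_x>s\}$, $s\in\mathbb R$, where $u$ is the real or imaginary part of a value of $v_1,\dots,v_{k-1}$. Each $u$ has at most $n+1$ level sets, so \eqref{size} holds.

Write $\delta=\disc_\cU(T,p)$. Then $|\tr(D)|\le\delta n$. For $u$ as above,
\[
u_x=-2^k+\int_{-2^k}^{2^k}1\{u_x>s\}\,ds ,
\]
and so $|a^{\sf T}v_\ell|\le6\cdot2^k\delta n$ for $\ell\le k-1$. By \eqref{small} and induction, $\sum_{\ell<k}\|Y_\ell\|_1\le C_k(\varepsilon+\delta)n$. Finally, $(DS)^i=DW_{i-1}$, so \eqref{flat} and \eqref{unroll} give, for $1\le i\le k$,
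\[
\big|\tr\big((DS)^i\big)\big|\le n\|R_{i-1}\|_{\max}+\sum_{\ell<k}\|Y_\ell\|_1\le C_k(\varepsilon+\delta)n .
\]
Substituting in \eqref{center} gives \eqref{bound}.
\end{proof}

Equiangularity is used, here and in Lemma~\ref{rec}, only through $\|S\|_{\max}\le\mu$ with $\mu\ge n^{-1/2}$. Thus \eqref{bound} holds for any unit-norm tight frame, with $\mu=\max\{n^{-1/2},\|S\|_{\max}\}$, $\varepsilon\in[\mu,1]$ and $\log|\cU|\le C_k\,n(\mu/\varepsilon)^{2/h}\log^2n$.

The first steps of the recursion, and the value of $t$ which they require for an ETF, are:
\begin{alignat*}{4}
&k=2:\quad&&R_1=SDS-Y_1\qquad&&\eta_1^2=1/t\qquad&&t=\lceil\varepsilon^{-2}\rceil\\
&k=3:\quad&&R_2=S(DS)^2-Y_1DS-Y_2\qquad&&\eta_2^2=1/t\qquad&&t=\lceil\varepsilon^{-2}\rceil\\
&k=4:\quad&&R_3=S(DS)^3-Y_1(DS)^2-Y_2DS-Y_3\qquad&&\eta_3^2=n/t^2\qquad&&t=\lceil\sqrt n/\varepsilon\rceil\\
&k=5:\quad&&R_4=R_3DS-Y_4\qquad&&\eta_4^2=n/t^2\qquad&&t=\lceil\sqrt n/\varepsilon\rceil\\
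&k=6:\quad&&R_5=R_4DS-Y_5\qquad&&\eta_5^2=n^2/t^3\qquad&&t=\lceil(n/\varepsilon)^{2/3}\rceil
\end{alignat*}

To prove Lemma~\ref{rec} we need a way of forming the cells. Let $f(a^1,\dots,a^\ell)$ be a complex function of $\ell$ vectors in $\mathbb R^n$ which is affine in each of them, and abbreviate $f(a)=f(a,\dots,a)$. For $J\subseteq[\ell]$, let $\partial_Jf(a)$ be the array of the $n^{|J|}$ mixed derivatives at $(a,\dots,a)$, taken once in a coordinate of each $a^j$, $j\in J$. In particular $\partial_\emptyset f=f$. We call $J$ \emph{pure} if it is nonempty and all its elements have the same parity.

\begin{lemma}\label{cells}
Let $\Omega\subseteq[-1,1]^n$, $\eta>0$, and let $1\le t\le n$ be an integer. Suppose that each function $f$ in a list of at most $n^2$ functions as above satisfies
\begin{equation}\label{hyp}
|f(a)|\le\eta\sqrt t,\qquad (n/t)^{|J|/2}\,\|\partial_Jf(a)\|_2\le\eta
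\end{equation}
for all $a\in\Omega$ and all pure $J$. Then $\Omega$ can be split into at most $\exp(C_\ell\,t\log^2n)$ cells, such that $|f(a)-f(a')|\le C_\ell\,\eta$ for every $f$ in the list whenever $a$ and $a'$ are in the same cell.
\end{lemma}

Its proof combines two known ideas. The first is to write a polynomial as a quadratic form in a large tensor power of its argument. This comes from the lower bounds of Kerenidis and de Wolf for locally decodable codes \cite{KdW}. Bri\"et and Gopi \cite{BG} used it to bound Gaussian widths for polynomials with $0/1$ coefficients, with an exponent of the same form as in \eqref{size}. The second is Aaronson's replacement of a quantum state by a short list of measurement results \cite{Aar}, which we use in the multiplicative-weights form of \cite{ACHKN}. The general plan of controlling a nonlinear function by covering the set of its gradients is that of Chatterjee and Dembo \cite{CD}.

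\begin{proof}[Proof of Lemma~\ref{cells}]
By adding an unused argument, we may assume that $\ell=2r$.

Step I makes $f$ multilinear. Put
\[
w(a)=\Big(a,\ \sqrt n,\ \sqrt{n-\|a\|_2^2}\Big)\in\mathbb R^{n+2},\qquad \psi=w(a)/\sqrt{2n},
\]
so that $\psi$ is a unit vector. Define a multilinear form $\tilde f(w^1,\dots,w^\ell)$ on $\mathbb R^{n+2}$ as follows. In each monomial of $f$, replace $a^j_z$ by $w^j_z$, and insert the factor $w^j_{n+1}/\sqrt n$ for each argument $j$ which does not appear. Then $\tilde f(w(a),\dots,w(a))=f(a)$.

Fix $a\in\Omega$ and a pure $J$, and let $\tilde f_J$ be the form obtained by setting $w^j=w(a)$ for $j\notin J$. Let $\Lambda w=(w_1,\dots,w_n)-w_{n+1}a/\sqrt n$, a linear map of norm at most $\sqrt2$. Regarding $\partial_If(a)$ as a multilinear form, we have
\[
\tilde f_J\big((w^j)_{j\in J}\big)=\sum_{I\subseteq J}\partial_If(a)\big[(\Lambda w^j)_{j\in I}\big]\prod_{j\in J\setminus I}\frac{w^j_{n+1}}{\sqrt n}.
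\]
Indeed, both sides are multilinear, and when all $w^j_{n+1}$ equal $\sqrt n$ this is Taylor's formula. Nonempty subsets of $J$ are pure, so by \eqref{hyp} the coefficient array of $\tilde f_J$ satisfies
\begin{equation}\label{tildef}
(2n/t)^{|J|/2}\|\tilde f_J\|_2\le2^{|J|}\sum_{I\subseteq J}t^{-|J\setminus I|/2}(n/t)^{|I|/2}\|\partial_If(a)\|_2\le4^r\eta .
\end{equation}

Step II makes $f(a)$ an approximate eigenvalue of a matrix which does not depend on $a$. Define a matrix $K$ on $(\mathbb C^{n+2})^{\otimes r}$ by
\[
(w^1\otimes w^3\otimes\cdots\otimes w^{2r-1})^{\sf T}K\,(w^2\otimes w^4\otimes\cdots\otimes w^{2r})=(2n)^r\tilde f(w^1,\dots,w^{2r}).
\]
Split each tensor factor into the span of $\psi$ and its complement $\psi^\perp$. This gives
\[
K\psi^{\otimes r}=\sum_{I\subseteq[r]}\varphi_I\otimes\psi^{\otimes([r]\setminus I)},\qquad\varphi_I\in(\psi^\perp)^{\otimes I}.
\]
The vector $\varphi_I$ is obtained by contracting with $\psi$ outside $I$ and then projecting. Hence $\varphi_\emptyset=f(a)$, and $\|\varphi_I\|_2\le(2n)^{|I|/2}\|\tilde f_J\|_2$ for $J=\{2i-1:i\in I\}$.

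Now take $rt$ factors $\mathbb C^{n+2}$, arranged in $r$ groups of $t$, and put $\Psi=\psi^{\otimes rt}$. Let $\hat K$ be the average, over the $t^r$ ways of choosing one factor from each group, of $K$ acting on the chosen factors. In $\hat K\Psi$, the vector $\varphi_I$ appears in $t^{|I|}$ positions, each with weight $t^{-|I|}$. All these terms are orthogonal, because they have different sets of factors in $\psi^\perp$. By \eqref{tildef},
\[
\|\hat K\Psi-f(a)\Psi\|_2^2=\sum_{I\ne\emptyset}t^{-|I|}\|\varphi_I\|_2^2\le\sigma^2,\qquad\sigma\Ddef32^{r/2}\eta .
\]
The same argument with the even arguments gives $\|\hat K^*\Psi-\overline{f(a)}\Psi\|_2\le\sigma$. Take the matrices $(\hat K+\hat K^*)/2$ and $(\hat K-\hat K^*)/(2{\rm i})$ for all $f$. We obtain a list of at most $2n^2$ Hermitian matrices $O$, independent of $a$, such that
\begin{equation}\label{eigen}
\|O\Psi-g_O(a)\Psi\|_2\le\sigma\qquad\mbox{for all }a\in\Omega,
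\end{equation}
where $g_O$ is the real or imaginary part of the corresponding $f$.

Step III describes all the values $g_O(a)$ by a short record. Let $\theta_O(a)=\sigma\lfloor g_O(a)/\sigma\rfloor$. By \eqref{hyp}, it takes at most $2n+1$ values. Let $Q_{O,\theta}$ be the spectral projection of $O$ on the eigenvalues outside $[\theta-8\sigma,\theta+8\sigma]$. For $\theta=\theta_O(a)$, \eqref{eigen} gives $\|O\Psi-\theta\Psi\|_2\le2\sigma$, and so
\begin{equation}\label{cheb}
\Psi^*Q_{O,\theta_O(a)}\Psi\le1/16 .
\end{equation}
Given $a$, start from $G=0$ and repeat the following. Put $\omega=e^{-G}/\tr(e^{-G})$. If $\tr(\omega\,Q_{O,\theta_O(a)})\ge1/2$ for some $O$, take the first such $O$, record the pair $(O,\theta_O(a))$, and add $Q=Q_{O,\theta_O(a)}$ to $G$. Otherwise stop.

By the Golden--Thompson inequality, each step satisfies
\[
\tr(e^{-G-Q})\le\tr(e^{-G}e^{-Q})=\big(1-(1-e^{-1})\tr(\omega Q)\big)\tr(e^{-G})\le e^{-1/4}\,\tr(e^{-G}).
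\]
After $\nu$ steps, \eqref{cheb} and Jensen's inequality therefore give
\[
e^{-\nu/16}\le e^{-\Psi^*G\Psi}\le\Psi^*e^{-G}\Psi\le\tr(e^{-G})\le(n+2)^{rt}e^{-\nu/4}.
\]
Thus the procedure stops after at most $6rt\log(n+2)$ steps. Each step records one of at most $2n^2(2n+1)$ pairs, so there are at most $\exp(C_\ell\,t\log^2n)$ records.

Let a cell consist of the points with a given record. Two points $a,a'$ in a cell have the same final $\omega$. For each $O$, the spectral distribution of $O$ in the state $\omega$ gives mass greater than $1/2$ to each of the intervals of radius $8\sigma$ around $\theta_O(a)$ and $\theta_O(a')$. These intervals must then intersect, and so $|g_O(a)-g_O(a')|\le17\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rec}]
We use induction on $\ell$, starting from the partition $\cP_0$ with one cell. For $\ell=0$, \eqref{flat} follows from (i) and (iii).

Let $\ell\ge1$ and fix a cell $\Omega$ of $\cP_{\ell-1}$, so that $Y_1,\dots,Y_{\ell-1}$ are fixed matrices. By using ${\rm diag}(a^j)$ in place of $D$ at the $j$th multiplication, we regard the entries of
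\[
Z=R_{\ell-1}DS\qquad\mbox{and}\qquad Z_B=R_{\ell-1}BS
\]
as functions of $a^1,\dots,a^\ell$ which are affine in each argument. Here $B$ is any fixed matrix with $\|B\|\le1$. We claim that on $\Omega$ all these entries satisfy \eqref{hyp} with $\eta=C_\ell\,\eta_\ell$.

The first condition holds because the entries are at most $2^{\ell-1}$ in modulus, while $\eta_\ell\sqrt t\ge\mu\sqrt n\ge1$. For the second, let $J=\{j_1<\dots<j_s\}$ be pure. Differentiation in $a^{j_1}$ removes all the terms $Y_j$ with $j\ge j_1$. Hence the derivative of the $(x,y)$ entry of $Z$ in $a^{j_1}_{z_1},\dots,a^{j_s}_{z_s}$ is
\begin{equation}\label{deriv}
(R_{j_1-1})_{x,z_1}(X_1)_{z_1,z_2}\cdots(X_{s-1})_{z_{s-1},z_s}(X_s)_{z_s,y},
\end{equation}
where $X_i=W_{j_{i+1}-j_i-1}$ for $i<s$ and $X_s=W_{\ell-j_s}$. For $Z_B$ the derivative is zero if $j_s=\ell$, and otherwise it is \eqref{deriv} with $X_s=W_{\ell-1-j_s}BS$. Each $X_i$ is a contraction, so its rows and columns have norm at most one.

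Case I is $j_s<\ell$. Bound the first factor of \eqref{deriv} by the induction hypothesis, and sum the squares over $z_1,z_2,\dots,z_s$ in this order. The norm of the array is at most $C_\ell\,\eta_{j_1-1}$. Since $J$ is pure, $j_1+2(s-1)\le j_s\le\ell-1$, and so $\lceil(j_1-1)/2\rceil+s\le\lceil\ell/2\rceil$. This means that $(n/t)^{s/2}\eta_{j_1-1}\le\eta_\ell$.

Case II is $j_s=\ell$. Now $X_s=S$. Bound the last factor by $\mu$, and sum the squares over $z_s,\dots,z_1$ in this order. The norm is at most $\mu\|R_{j_1-1}\|\le2^\ell\mu$. Since $s\le\lceil\ell/2\rceil$, we have $(n/t)^{s/2}\mu\le\eta_\ell$. This proves the claim.

Split $\Omega$ by applying Lemma~\ref{cells} to the entries of $Z$, and let $\Omega'$ be one of the resulting cells. Let $\cK$ be the closed convex hull of $\{Z(a):a\in\Omega'\}$. It is compact, its elements have operator norm at most $2^{\ell-1}$, and its diameter in $\|\cdot\|_{\max}$ is at most $C_\ell\,\eta_\ell$. On $\Omega'$, define $Y_\ell$ to be an element of $\cK$ of least trace norm. Then $R_\ell=Z-Y_\ell$ satisfies \eqref{flat}.

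If $Y_\ell\ne0$, separate $\cK$ from the open trace-norm ball of radius $\|Y_\ell\|_1$ around zero. The dual of the trace norm is the operator norm, so we get a matrix $B$, depending only on $\Omega'$, with
\begin{equation}\label{dual}
\|B\|\le1,\qquad\|Y_\ell\|_1\le{\rm Re}\ \tr\big(BZ(a)\big)\quad\mbox{for all }a\in\Omega' .
\end{equation}
If $Y_\ell=0$, then \eqref{dual} holds with $B=0$. Split $\Omega'$ by applying Lemma~\ref{cells} to the diagonal entries of $Z_B$. The cells obtained in this way form $\cP_\ell$, and their number is as stated. On each of them, let $v_\ell$ be the diagonal of $Z_B$ at some fixed point of the cell. Its entries are at most $2^{\ell-1}$ in modulus.

It remains to prove \eqref{small}. The identity $W_{\ell-1}DS=SDW_{\ell-1}$ and \eqref{unroll} give
\[
\|Z-SDR_{\ell-1}\|_1\le2\sum_{i<\ell}\|Y_i\|_1 .
\]
Moreover,
\[
\tr(BSDR_{\ell-1})=\tr(DZ_B)=\sum_xa_x(Z_B)_{x,x},
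\]
and by the choice of the cells this differs from $a^{\sf T}v_\ell$ by at most $C_\ell\,\eta_\ell\,n$. Substituting these two facts in \eqref{dual} gives \eqref{small}.
\end{proof}

\section{Applications and tightness of the derived bound}\label{sec2}

We first apply Theorem~\ref{main} to a random subset $T$. The only assumption is a Chernoff bound with a loss factor $L\ge1$:
\begin{equation}\label{chernoff}
\Pr\Big\{\big|\,|T\cap U|-p|U|\,\big|\ge u\Big\}\le2e^{-u^2/(Ln)}\qquad\mbox{for all }U\subseteq[n],\ u>0 .
\end{equation}
The law of $T$ may depend on the frame.

\begin{corollary}\label{dependent}
For every ETF, every random $T$ satisfying \eqref{chernoff}, and every $k\ge2$, with $h=\lfloor k/2\rfloor$,
\begin{equation}\label{rate}
E\big|m_k(T)-\mM_k(p,\gamma)\big|\le C_k\,\gamma^{-k}\left(\frac{(L\log^2n)^h}{n}\right)^{1/(2h+2)} .
\end{equation}
In particular, let $n\to\infty$ with $p$ fixed and $\gamma$ tending to a limit in $(0,1)$. If $L=o(\sqrt n/\log^2n)$, the first five moments converge in mean to the MANOVA moments. If $L=n^{o(1)}$, all of them do, and the eigenvalue distribution of $PF^*FP$ converges weakly in probability to the MANOVA law.
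\end{corollary}

\begin{proof}
Let $\varepsilon=\big((L\log^2n)^h/n\big)^{1/(2h+2)}$, which is at least $n^{-1/2}$. Both moments lie in $[0,\gamma^{-k}]$, so we may assume that $\varepsilon\le1$. Take $\cU$ from Theorem~\ref{main}. Integrating the union bound in \eqref{chernoff} gives
\[
E\{\disc_\cU(T,p)\}\le C\sqrt{L\log(2|\cU|)/n}\le C_k\,\varepsilon^{-1/h}\big(n^{-1/h}L\log^2n\big)^{1/2}=C_k\,\varepsilon ,
\]
and \eqref{rate} follows from \eqref{bound}, which also covers the first moment. The eigenvalues lie in $[0,1/\gamma]$, so convergence of all the moments implies weak convergence.
\end{proof}

Condition \eqref{chernoff} holds with $L=1$ when the indicators of the events $x\in T$ are negatively associated with mean $p$ \cite{DR}. This includes every determinantal selection with a Hermitian kernel of constant diagonal $p$ \cite{Lyons}. It also holds when the indicators are a function, with mean $p$, of a stationary Markov chain, and then $L$ is the inverse of the absolute spectral gap \cite{FJS}.

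The next consequence mentions neither probability nor test sets.

\begin{corollary}\label{packing}
For $k\ge2$ and $\alpha,\gamma_0>0$ there are $\delta,C>0$ such that the following holds for every ETF with $\gamma\ge\gamma_0$. In any family of distinct subsets of size $pn$ whose pairwise intersections have size at most $(p^2+\delta)n$, at most $\exp(Cn^{1-1/\lfloor k/2\rfloor}\log^2n)$ members satisfy $|m_k(T)-\mM_k(p,\gamma)|>\alpha$.
\end{corollary}

\begin{proof}
Put $\varepsilon=\min\{1,\alpha\gamma_0^k/(2C_k)\}$, with $C_k$ from \eqref{bound}, and $\delta=\varepsilon^2/2$. There are only $2^n$ subsets, so we may assume that $n\ge\varepsilon^{-2}$. Write $a_T=1_T-p\,1_{[n]}$. By Theorem~\ref{main}, each exceptional $T$ has $\pm a_T^{\sf T}1_U>\varepsilon n$ for some sign and some $U\in\cU$. Distinct members satisfy $a_T^{\sf T}a_{T'}=|T\cap T'|-p^2n\le\delta n$. If $N$ of them share the sign and the set $U$, then
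\[
(N\varepsilon n)^2\le n\Big\|\sum a_T\Big\|_2^2\le n\,(Nn+N^2\delta n),
\]
so $N\le2/\varepsilon^2$. Hence there are at most $4|\cU|/\varepsilon^2$ exceptional members.
\end{proof}

We turn to tightness. Jacoby and Zamir \cite{JZ} observed numerically that Hadamard frames can lose the MANOVA spectrum under block erasures. The next example shows this by an exact computation. It rests on the classical fact that the Fourier transform of the indicator of a subgroup is supported on its annihilator.

\begin{proposition}\label{example}
Let $q=2^d$, $d\ge1$, and $n=q^2$. There is a real ETF with $\gamma=(1+1/q)/2$, and a partition of $[n]$ into $q$ blocks of size $q$, such that every union $T$ of blocks satisfies, with $p=|T|/n$,
\begin{equation}\label{gap}
m_k(T)-\mM_k(p,\gamma)\ge p^2(1-p)^2-C_k/\sqrt n\qquad\mbox{for all }k\ge4 .
\end{equation}
\end{proposition}

\begin{proof}
Index the coordinates by $(x,y)\in\mathbb F_2^d\times\mathbb F_2^d$, and let
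\[
H_{(x,y),(x',y')}=q^{-1}(-1)^{x\cdot y'+x'\cdot y}.
\]
This matrix is symmetric, $H^2=I_n$, and its diagonal entries are $1/q$. Thus $(I_n+H)/2$ is a projection with diagonal $\gamma$ and off-diagonal entries $\pm1/(2q)$, and $(I_n+H)/(2\gamma)$ is the Gram matrix of an ETF.

The blocks are the sets $\{x\}\times\mathbb F_2^d$. For $T=X\times\mathbb F_2^d$,
\[
(HPH)_{(x,y),(x',y')}=1\{x=x'\}\cdot\frac1q\sum_{z\in X}(-1)^{z\cdot(y+y')}.
\]
So the projection $HPH$ commutes with $P$, and its diagonal entries equal $p$. It follows that $(PHP)^2$ is a projection with trace $p^2n$. The odd powers of $PHP$ then equal $PHP$, whose trace is $pn/q$. By the binomial formula,
\[
m_k(T)=\frac{\tr\big((P+PHP)^k\big)}{(2\gamma)^kn}=p+\sum_{j\ge2\ {\rm even}}\binom kj\,p^2+O_k(1/q).
\]

For the MANOVA moments at $\gamma=1/2$, put $\fh=2\fq-1$ and $c_j=\tau((\fp\fh\fp)^j)$. The odd $c_j$ vanish, because $\fh$ and $-\fh$ have the same law. Freeness gives the Kesten--McKay values $c_2=p^2$ and $c_4=2p^3-p^4$, and $c_j\le c_4$ for even $j\ge4$ because $\|\fp\fh\fp\|\le1$. Since $\gamma^k\mM_k$ is a polynomial in $p$ and $\gamma$,
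\[
\mM_k(p,\gamma)=p+\sum_{j\ge2\ {\rm even}}\binom kj\,c_j+O_k(1/q).
\]
Subtracting, and using $p^2-c_4=p^2(1-p)^2$, gives \eqref{gap}.
\end{proof}

Fix $k\ge4$, and keep each block of this ETF independently with probability $1/2$. By Hoeffding's inequality \cite{Hoe}, the probability in \eqref{chernoff}, with $p=1/2$, is at most $2\exp(-2u^2/n^{3/2})$. We draw three conclusions.
\begin{itemize}
\item[(a)] Condition \eqref{chernoff} holds with $L=\sqrt n$, but by \eqref{gap} the $k$th moment does not converge to the MANOVA moment.
\item[(b)] If $2(|\cU|+1)<\exp(2\delta^2\sqrt n)$, then some union of blocks has discrepancy less than $\delta$ with respect to $\cU\cup\{[n]\}$. For small enough constants $\varepsilon,\delta$ and large $n$, it violates \eqref{bound}. So every family satisfying \eqref{bound} for this ETF has $\log|\cU|=\Omega(\sqrt n)$.
\item[(c)] Let $0<\delta<1/4$. Two independent uniform choices of exactly $q/2$ blocks share more than $(1/4+\delta)n$ points with probability at most $\exp(-4\delta^2q)$ \cite{Hoe}. So there are $\lfloor\exp(2\delta^2\sqrt n)\rfloor$ subsets as in Corollary~\ref{packing}, with $p=1/2$, all of which satisfy \eqref{gap}.
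\end{itemize}
Thus for $k=4,5$, Theorem~\ref{main}, Corollary~\ref{packing} and the range of $L$ in Corollary~\ref{dependent} are tight in $n$ up to the factor $\log^2n$. For $k\ge6$ we have not determined the best power in \eqref{size}; it lies between $1/2$ and $1-1/\lfloor k/2\rfloor$.

For independent blocks there is no such gap, and $\sqrt n$ is the threshold at every order $k\ge4$. The limiting spectrum for a fixed block length was asked about in \cite[Sec.~VI]{JZ}, where the number of surviving blocks is prescribed.

\begin{proposition}\label{blocks}
Partition the vectors of any ETF into blocks of size at most $b$, and keep each block independently with probability $p$. Then for every $k\ge1$,
\[
E\big|m_k(T)-\mM_k(p,\gamma)\big|\le C_k\,\gamma^{-k}\,b/\sqrt n .
\]
\end{proposition}

\begin{proof}
Here we return to partitions, and bound a crossing by the Cauchy--Schwarz inequality, in the spirit of \cite{MMP,BBvH}. Let $P_\beta$ be the projection on block $\beta$. Then $D=\sum_\beta\xi_\beta P_\beta$, with i.i.d.\ centered variables $|\xi_\beta|\le1$, and $\|P_\beta SP_{\beta'}\|\le b\mu$ for all $\beta,\beta'$. By the moment--cumulant formula, $E\{\tr((DS)^j)\}$ is a combination, with coefficients bounded by $C_j$, of the sums
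\[
V(\pi)=\sum_{\beta_1,\dots,\beta_j}\ \prod_{i<i',\ i\sim_\pi i'}1\{\beta_i=\beta_{i'}\}\cdot\tr(P_{\beta_1}S\cdots P_{\beta_j}S),
\]
where $\pi$ runs over the partitions of $[j]$ without singletons.

Each indicator can be written as $E\{\zeta_{\beta_i}\zeta_{\beta_{i'}}\}$, with its own family of independent uniform signs $\zeta_\beta$. We do so for all the indicators except one or two, and bound the sum for fixed signs. Summation over an index which is no longer constrained produces a diagonal sign matrix.

Choose $u<v$ in a common class of $\pi$, with $v-u$ minimal. If $v=u+1$, keep only the constraint $\beta_u=\beta_v$. The sum is the trace of $\sum_\beta\pm P_\beta SP_\beta$ times a contraction, so its modulus is at most $b\mu n$.

If $v>u+1$, then by minimality $u+1$ lies in another class, which contains some $w\notin[u,v]$. Keep the constraints $\beta_u=\beta_v$ and $\beta_{u+1}=\beta_w$. For contractions $X_1,X_2,X_3$ which do not depend on $\beta,\beta'$, the modulus of the sum is at most
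\[
\sum_{\beta,\beta'}\big|\tr(P_\beta SP_{\beta'}X_1P_\beta X_2P_{\beta'}X_3)\big|
\le b\mu\sum_{\beta,\beta'}\|P_{\beta'}X_1P_\beta\|_2\|P_\beta X_2P_{\beta'}\|_2
\le b\mu\|X_1\|_2\|X_2\|_2\le b\mu n .
\]
Hence $|E\{\tr((DS)^j)\}|\le C_j\,b\sqrt n$.

Changing the state of one block changes $\tr((DS)^j)$ by at most $j$ times the size of that block. By the Efron--Stein inequality, the variance of this trace is at most $j^2bn$. Also, $\tr(D)$ has mean zero and variance at most $bn$. The proposition now follows from \eqref{center}.
\end{proof}

\end{document}
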